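# NeuralChaos Revisited: A Short Proof of Adapted Approximation via One Product Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Livieri and Schmocker introduced NeuralChaos, a causal neural architecture for square-integrable predictable processes. Their main theorem states that it is dense in $\mathcal H^2_T(\mathbb R^d)$ and attains best $N$-term chaoslet rates with controlled grid size, depth, width and number of parameters. We give a self-contained proof of the whole theorem from three short lemmas. Its basis is an error bound for a ReLU product network that holds on all of $\mathbb R^n$. Since a tensorized Hermite polynomial is a product of real affine factors, integrating this bound once gives the required Hermite heads. We also show that the chaoslets are not complete, although the original density argument assumes that they are. Our proof does not use completeness.

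## 1. Introduction

Controls and trading strategies in continuous time are usually modelled as elements of $\mathcal H^2_T(\mathbb R^d)$, the Hilbert space of square-integrable predictable processes. Computing with them calls for a finite parametrization that cannot look into the future. The NeuralChaos architecture of [6] is such a parametrization, and [6, Theorem 4.1] is its approximation guarantee. This paper gives a simpler proof of that theorem.

### 1.1. The current state of the art

The only proof we know is the original one. It passes through thirteen auxiliary statements [6, Appendix B] and imports polynomial and product networks from [10]. Most of the work concerns Hermite polynomials. They are approximated in one variable on an interval, tensorized on a cube, localized by cutoff networks, and finally controlled outside the cube.

That part could be replaced by a result of Schwab and Zech [12, Theorem 3.7]; see also [8]. Its proof has similar stages: univariate approximation, a cutoff construction, Gaussian tail integrals and tensorization. Qualitative density results for neural simple predictable processes, in more general filtrations, are given in [3].

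We use several known devices and prove what we need of each.

- Multiplication by iterated tent maps is due to Yarotsky [13]. Binary trees of multipliers are used in [11], and clipping their outputs is standard; see, e.g., [7].
- Feeding the linear factors of an orthogonal polynomial to a product network is the idea of Daws and Webster [4], developed in [1]. Those works concern bounded domains.
- The Fourier argument for density of polynomials and the $N$-term tail estimate are classical; see [9, Section 1.1] and [5].
- The three-sample formula for Haar coordinates comes from [2, 6]. Term-by-term emulation with piecewise linear time factors is the strategy of [6].

### 1.2. Limitations

Two points in the original argument need repair. First, density is deduced from the assertion that the chaoslets form an orthonormal basis [6, Eq. (7)]. In fact, Brownian motion is orthogonal to all of them (Proposition 4.3). Second, the architecture has one head and one time network per grid point, while several chaoslets may start at the same time. The proof below avoids both problems.

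As in [6], the complexity bounds count parameters and do not restrict their magnitudes. We do not revisit the genericity results of [6].

### 1.3. Our results

We construct ReLU networks $\Phi_{n,k}$ of size $O(nk)$ such that
$$
|\Phi_{n,k}(x)-x_1\cdots x_n|\le 2^{1-k}\big(n+|x|^{2n}\big)\qquad\text{for every }x\in\mathbb R^n. \tag{1}
$$
This inequality can be integrated against any law with enough moments, and the factors need not be independent. Applied to the linear factors of a Hermite polynomial, it gives the rates. Applied to Brownian samples, it gives density. No univariate polynomial networks, tensorization step, input cutoffs or Gaussian tail estimates are needed.

For the assembly, each term gets its own row and its time factor is slightly delayed. The causal mask then equals one wherever the time factor is nonzero, so it drops out.

The complete proof is Appendix A. Appendix B concerns only the relation to [6] and is not used in the proof.

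## 2. Preliminaries

### 2.1. Notation

*Sets and norms.* We write $\mathbb N=\{0,1,\dots\}$, $|\cdot|$ for the Euclidean norm, and $\log_+=\max\{\log,0\}$. The letter $C$ denotes a universal constant that may change from line to line.

*Machine learning.* A *network* alternates affine maps with the coordinatewise map $x\mapsto x_+=\max\{x,0\}$. Its *depth* is the number of hidden layers, its *width* is the largest number of units in a hidden layer, and its *size* is the number of nonzero weights and biases. We use the identities $x=x_+-(-x)_+$ and $|x|=x_++(-x)_+$.

*Stochastic analysis.* Fix $T>0$ and a $D$-dimensional Brownian motion $W$ with augmented filtration $(\mathcal F_t)$. The space $\mathcal H^2_T(\mathbb R^d)$ consists of the predictable processes with $\|X\|^2=\mathbb E\int_0^T|X_t|^2\,dt<\infty$, identified up to $dt\otimes d\mathbb P$-null sets.

### 2.2. Chaoslets: smoothness and compressibility

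For a dyadic interval $I=[a,b)\subseteq[0,T)$ with midpoint $c$, put
$$
\psi_I=\frac{-\mathbf 1_{(a,T]}+2\cdot\mathbf 1_{(c,T]}-\mathbf 1_{(b,T]}}{\sqrt{b-a}},
\qquad
Z_I=\int_0^T\psi_I\,dW=\frac{W_a-2W_c+W_b}{\sqrt{b-a}}. \tag{2}
$$
The Haar functions $\psi_I$ are orthonormal and have integral zero. In particular, the $Z_I$ are independent standard Gaussian vectors in $\mathbb R^D$.

Let $\mathrm{He}_m(x)=(-1)^me^{x^2/2}\frac{d^m}{dx^m}e^{-x^2/2}$. For $\alpha\in\mathbb N^{J\times D}$ and $z\in\mathbb R^{J\times D}$, set
$$
h_\alpha(z)=\frac1{\sqrt{\alpha!}}\prod_i\mathrm{He}_{\alpha_i}(z_i),\qquad \alpha!=\prod_i\alpha_i!,\qquad |\alpha|_1=\sum_i\alpha_i,
$$
where $i$ runs over all entries. We discard zero rows of $\alpha$, so $J\le|\alpha|_1$. For $J=0$ we have $h_\alpha=1$.

A *chaoslet* is either the constant $T^{-1/2}$, of degree zero, or a process
$$
\mathfrak m_t=\psi_I(t)\,h_\alpha(Z_{I_1},\dots,Z_{I_J}),\qquad \deg\mathfrak m=|\alpha|_1,
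$$
where $I=[a,b)$ and $I_1,\dots,I_J$ are distinct dyadic subintervals of $[0,a)$. Orthogonality of the Haar functions and of the Hermite polynomials shows that the chaoslets are orthonormal.

**Definition 2.1 (Compressibility and smoothness).** Following [6, Definition 2.1], a process $X\in\mathcal H^2_T(\mathbb R^d)$ is *$S$-compressible* if it has an expansion in distinct chaoslets that can be ordered so that
$$
X=\sum_{\nu\ge1}\beta_\nu\mathfrak m_\nu,\qquad \beta_\nu\in\mathbb R^d,\qquad|\beta_\nu|\le C_X\nu^{-S}. \tag{3}
$$
Such a process belongs to the Malliavin–Sobolev space $\mathbb D^{s,2:d}_T$ if
$$
\|X\|_{\mathbb D^{s,2:d}_T}^2=\sum_\nu(1+\deg\mathfrak m_\nu)^s|\beta_\nu|^2<\infty .
$$

**Definition 2.2 (Hermite heads).** A *Hermite head* for $\alpha$ with accuracy $\rho>0$ is a network $\Psi:\mathbb R^{J\times D}\to\mathbb R$ such that $\|h_\alpha(Z)-\Psi(Z)\|_{L^2}\le\rho$ for standard Gaussian $Z$. Given a choice of heads, $D_{\rm H}(P,\rho)$, $W_{\rm H}(P,\rho)$ and $S_{\rm H}(P,\rho)$ denote their largest depth, width and size over $|\alpha|_1\le P$.

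## 3. The NeuralChaos architecture

Fix a continuous $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A model in the sense of [6, Section 3] consists of:

- a grid $0=t_0<\dots<t_M=T$ and a temperature $\lambda\in(0,T)$;
- lower-triangular lifting matrices $A^{(1)},\dots,A^{(K)}\in\mathbb R^{M\times M}$;
- head networks $\varphi_m:\mathbb R^{KD}\to\mathbb R^d$ and time networks $f_m:\mathbb R\to\mathbb R$, for $1\le m\le M$.

Its output is
$$
\widehat X_t=\sum_{m=1}^Mf_m(t)\,\sigma\Big(\frac{t-t_{m-1}}\lambda\Big)\,
\varphi_m\Big(\sum_{i\le m}A^{(1)}_{mi}W_{t_{i-1}},\dots,\sum_{i\le m}A^{(K)}_{mi}W_{t_{i-1}}\Big). \tag{4}
$$
This process is continuous and adapted. It is square-integrable because networks grow at most linearly. The set of all outputs is denoted by $\mathfrak{NC}_{T,D,d}$.

As in the proof of [6, Theorem 4.1], the heads and time networks are counted in parallel. The model's *depth* is their largest depth plus two, for the lift and the final sum. Its *width* is $d$ plus the sum of their widths. Its *size* is the sum of their sizes, plus the number of nonzero entries of the lifting matrices, plus one for $\lambda$.

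## 4. Main Results

### 4.1. Non-linear approximation

**Theorem 4.1 (Density, rates and complexity).**

**(i)** *The class $\mathfrak{NC}_{T,D,d}$ is dense in $\mathcal H^2_T(\mathbb R^d)$.*

**(ii)** *Let $S>\frac12$ and $s>0$, and let $X\in\mathbb D_T^{s,2:d}$ be $S$-compressible. Let $N\ge1$ and $P\ge0$ be integers, let $\varepsilon>0$, and let $0<\rho\le\varepsilon/(1+\sqrt N\|X\|)$. For any choice of Hermite heads, there is $\widehat X\in\mathfrak{NC}_{T,D,d}$ such that*
$$
\|X-\widehat X\|\le\frac{C_X}{\sqrt{2S-1}}\,N^{-(S-1/2)}+\|X\|_{\mathbb D_T^{s,2:d}}\,(1+P)^{-s/2}+\varepsilon \tag{5}
$$
*and, with $(\mathsf D,\mathsf W,\mathsf S)=(D_{\rm H},W_{\rm H},S_{\rm H})(P,\rho)$,*
$$
\begin{aligned}
M&\le1+N(3P+1), &\qquad \operatorname{depth}(\widehat X)&\le\mathsf D+3,\\
\operatorname{width}(\widehat X)&\le d+N(\mathsf W+8), & \operatorname{size}(\widehat X)&\le1+N(3P+2d+18+2\mathsf S).
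\end{aligned} \tag{6}
$$

**(iii)** *Hermite heads exist. With $L=1+P\log(P+1)+\log_+(1/\rho)$, they can be chosen so that*
$$
D_{\rm H}(P,\rho)\le CL\log(P+1),\qquad W_{\rm H}(P,\rho)\le6P,\qquad S_{\rm H}(P,\rho)\le C(1+PL).
$$

*Proof.* This is proved in Appendix A. ∎

**Remark 4.2 (Relation to the original statement).** The accuracy used in [6] is $\rho_{N,X,\varepsilon}=\varepsilon/(8(1+\sqrt NA_X))$ with $A_X\ge\|X\|$, which is admissible in (ii). Since (ii) allows any heads, parts (i) and (ii) contain [6, Theorem 4.1] with explicit constants. Part (iii) makes the result independent of the heads constructed in [6]. Up to a universal constant, its bounds do not exceed the worst-case bounds stated there; see Appendix B.2.

### 4.2. Structure of the chaoslet system

The existence of the expansion (3) is part of the definition of compressibility in [6]. The next proposition shows that this is a real hypothesis. It also shows that the theorem remains true when the chaoslets are enlarged to a basis.

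**Proposition 4.3 (Incompleteness and completion).**

**(a)** *The first component $W^1$ is orthogonal to every chaoslet.*

**(b)** *Theorem 4.1(ii) fails if only the decay of the coefficients $\langle X,\mathfrak m\rangle$ is assumed, without the expansion (3).*

**(c)** *The chaoslets extend to an orthonormal basis of $\mathcal H^2_T(\mathbb R)$, graded by chaos degree. Theorem 4.1 holds unchanged when Definition 2.1 refers to this basis.*

*Proof.* This is proved in Appendix B.1. ∎

## 5. Conclusion

Both the density and the rates of NeuralChaos follow from the global estimate (1). With the heads it provides, $N$ chaoslets of degree at most $P$ are emulated with head accuracy $\rho$ using
$$
O\Big(N\big(d+P^2\log(P+1)+P\log_+(1/\rho)\big)\Big)
$$
nonzero parameters. This count does not depend on the Brownian dimension $D$.

## Appendix A. Proof of Theorem 4.1

### A.1. Step 1 – Products on the whole space

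**Lemma A.1 (Global product estimate).** *For all integers $n,k\ge1$, there is a network $\Phi_{n,k}$ satisfying (1), with depth at most $(k+1)\lceil\log_2(n+1)\rceil$, width at most $6n$, and size at most $Cnk$.*

*Proof.* *Two factors.* Start from $(u_0,v_0,w_0)=(\frac{x+y}2,\frac{x-y}2,0)$ and iterate
$$
u_{j+1}=2|u_j|-1,\qquad v_{j+1}=2|v_j|-1,\qquad w_{j+1}=w_j+4^{-j}(|u_j|-|v_j|).
$$
Each iteration is one hidden layer of six units, namely the positive and negative parts of $u_j,v_j,w_j$. Since
$$
u_{j+1}^2-v_{j+1}^2=4(u_j^2-v_j^2)-4(|u_j|-|v_j|),
$$
the quantity $w_j+4^{-j}(u_j^2-v_j^2)$ does not depend on $j$. At $j=0$ it equals $xy$. If $x,y\in[-1,1]$, then all $u_j,v_j$ lie in $[-1,1]$, and so $|w_k-xy|\le4^{-k}$.

Let $\mu(x,y)=(w_k+1)_+-(w_k-1)_+-1$ be the point of $[-1,1]$ nearest to $w_k$. Then $|\mu|\le1$ on $\mathbb R^2$, and
$$
|\mu(x,y)-x'y'|\le4^{-k}+|x-x'|+|y-y'|\qquad\text{for }x,y,x',y'\in[-1,1]. \tag{7}
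$$

*Many factors.* Pad the $n$ inputs with ones to length $2^{\lceil\log_2(n+1)\rceil}\le2n$, and combine them by a balanced binary tree of copies of $\mu$. There are fewer than $2n$ copies, at most $n$ on each level, and every unit has a bounded number of nonzero incoming weights. The resulting network $\Pi$ therefore has the stated complexity. It satisfies $|\Pi|\le1$ everywhere. By (7) the errors of the copies add, so $|\Pi(x)-x_1\cdots x_n|\le2n4^{-k}$ on $[-1,1]^n$.

*Rescaling.* Put $R=2^{k/n}$ and $\Phi_{n,k}(x)=R^n\Pi(x/R)$. If $|x|\le R$, the error is at most $2^k\cdot2n4^{-k}=2^{1-k}n$. If $|x|>R$, then $|\Phi_{n,k}(x)|$ and $|x_1\cdots x_n|$ are both at most $|x|^n\le2^{-k}|x|^{2n}$. In either case (1) holds. ∎

### A.2. Step 2 – Hermite polynomials as products

**Lemma A.2 (Hermite heads).** *Theorem 4.1(iii) holds.*

*Proof.* Let $n=|\alpha|_1\le P$. If $n=0$, take the constant network $1$. Assume now that $n\ge1$.

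The polynomial $\mathrm{He}_m(x)=x^m-\binom m2x^{m-2}+\cdots$ has $m$ real roots, by Rolle's theorem applied to the successive derivatives of $e^{-x^2/2}$, which vanish at $\pm\infty$. By Vieta's formulas, the roots have sum $0$ and sum of squares $m(m-1)$.

Let $G(z)\in\mathbb R^n$ list the differences $z_i-r$, where $i$ runs over all entries and $r$ over the roots of $\mathrm{He}_{\alpha_i}$. Then
$$
h_\alpha(z)=\frac{G_1(z)\cdots G_n(z)}{\sqrt{\alpha!}},\qquad |G(z)|^2=\sum_i\alpha_i(z_i^2+\alpha_i-1).
$$
For standard Gaussian $Z$ we have $\mathbb EZ_i^{4n}=(4n-1)!!\le(4n)^{2n}$. Minkowski's inequality then gives $\big\||G(Z)|^2\big\|_{L^{2n}}\le n(4n+n)=5n^2$.

Define $\Psi=\Phi_{n,k}\circ G/\sqrt{\alpha!}$. Taking $L^2$-norms in (1) yields
$$
\|h_\alpha(Z)-\Psi(Z)\|_{L^2}\le2^{1-k}\big(n+(5n^2)^n\big).
$$
This is at most $\rho$ for some integer $1\le k\le CL$. Each $G_j$ is a shifted coordinate, so $G$ merges into the first layer, which keeps $O(n)$ nonzero parameters. The complexity bounds now follow from Lemma A.1. ∎

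### A.3. Step 3 – One row per term

A *block* with starting time $a\in[0,T)$ is a process $g(t)\,\Psi(V_1,\dots,V_J)$, where:

- $g$ is a linear combination of at most three indicators $\mathbf 1_{(b,T]}$ with $b\ge a$;
- each $V_j$ is a linear combination of at most three vectors $W_u$ with $u\le a$;
- $\Psi$ is a scalar network, constant if $J=0$.

**Lemma A.3 (Assembly).** *Let $Y=\sum_\nu\beta_\nu\,g_\nu\,\Psi_\nu(V_{\nu,1},\dots,V_{\nu,J_\nu})$ be a combination of at most $N$ blocks, with $\beta_\nu\in\mathbb R^d$ and $J_\nu\le P$. Suppose that the $\Psi_\nu$ have depth, width and size at most $\mathsf D$, $\mathsf W$ and $\mathsf S$. Then $Y$ is a limit in $\mathcal H^2_T(\mathbb R^d)$ of NeuralChaos outputs satisfying (6).*

*Proof.* Let $a_\nu$ be the starting times. For small $\lambda>0$, choose distinct times $\tau_\nu\in[a_\nu,a_\nu+\lambda]\subset[0,T)$. Form the grid from $0$, $T$, the $\tau_\nu$, and the at most $3NP$ sampling times of the $V_{\nu,j}$. Then $M\le1+N(3P+1)$. Take $K=\max\{P,1\}$.

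Assign to block $\nu$ the row $m$ with $t_{m-1}=\tau_\nu$, and fill it as follows.

- *Lift.* For $j\le J_\nu$, put the coefficients of $V_{\nu,j}$ in row $m$ of $A^{(j)}$. This uses at most $3P$ entries. It respects lower triangularity because the sampling times are at most $\tau_\nu$.
- *Head.* Let $\varphi_m=\beta_\nu\big((\Psi_\nu)_+-(-\Psi_\nu)_+\big)=\beta_\nu\Psi_\nu$, acting on the first $J_\nu$ channels. Its depth, width and size are at most $\mathsf D+1$, $\mathsf W+2$ and $2\mathsf S+2d$.
- *Time network.* Obtain $f_m$ from $g_\nu$ by replacing each $\mathbf 1_{(b,T]}(t)$ with the ramp
$$
\Big(\frac{t-b}\lambda-2\Big)_+-\Big(\frac{t-b}\lambda-3\Big)_+ .
$$
Its depth, width and size are at most $1$, $6$ and $18$.

Set all other matrix entries and networks to zero. Adding these counts gives (6).

The function $f_m$ vanishes for $t\le a_\nu+2\lambda$, while $\sigma((t-\tau_\nu)/\lambda)=1$ for $t\ge a_\nu+2\lambda$. Hence the output (4) is exactly $Y$ with each $g_\nu$ replaced by its $f_m$. Each ramp differs from its indicator by at most $1$, on an interval of length at most $3\lambda$. The square-integrable random factors do not depend on $\lambda$, so the outputs converge to $Y$ as $\lambda\downarrow0$. ∎

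### A.4. Step 4 – Density and rates

*Proof of Theorem 4.1(i).* Let $\mathcal E$ be the closed linear span of the processes $\beta B$, with $\beta\in\mathbb R^d$ and $B$ a block. By Lemma A.3, it suffices to show that $\mathcal E^\perp=\{0\}$.

Fix $a\in[0,T)$ and a finite vector $U$ of scalar samples $W^r_u$ with $u\le a$. A monomial of degree $n\ge1$ in $U$ is a product of $n$ Gaussian variables. By (1), it is the $L^2$-limit, as $k\to\infty$, of $\Phi_{n,k}$ evaluated at these variables. Thus $\beta\mathbf 1_{(a,T]}\,p(U)\in\mathcal E$ for every polynomial $p$ and every $\beta\in\mathbb R^d$.

Let $X\perp\mathcal E$, and let $X^\ell$ be one of its components. Then $\zeta=\int_a^TX^\ell_t\,dt\in L^2$ is orthogonal to every polynomial in $U$. Summing the exponential series, with integrable majorant $|\zeta|e^{|\theta\cdot U|}$, gives $\mathbb E[\zeta e^{\mathrm i\theta\cdot U}]=0$ for every real vector $\theta$. By uniqueness of Fourier transforms of finite signed measures, $\mathbb E[\zeta\mathbf 1_{\{U\in F\}}]=0$ for every Borel set $F$.

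The finite signed measure $X^\ell\,dt\,d\mathbb P$ therefore vanishes on all sets $(a,T]\times\{U\in F\}$. As $a$, $U$ and $F$ vary, these sets form a $\pi$-system that contains $(0,T]\times\Omega$ and generates the predictable $\sigma$-field up to null sets. Hence $X^\ell=0$. ∎

*Proof of Theorem 4.1(ii).* In (3), keep the indices $\Lambda=\{\nu\le N:\deg\mathfrak m_\nu\le P\}$, and put $X_\Lambda=\sum_{\nu\in\Lambda}\beta_\nu\mathfrak m_\nu$. By orthonormality,
$$
\|X-X_\Lambda\|^2\le\sum_{\nu>N}|\beta_\nu|^2+\sum_{\deg\mathfrak m_\nu>P}|\beta_\nu|^2
\le\frac{C_X^2N^{1-2S}}{2S-1}+\frac{\|X\|^2_{\mathbb D_T^{s,2:d}}}{(1+P)^s}.
$$
In each retained chaoslet, replace $h_\alpha$ by its head of accuracy $\rho$. Here the constant chaoslet is read as $T^{-1/2}\mathbf 1_{(0,T]}$ times $h_\alpha=1$. By (2), the result is a block $B_\nu$ with $J_\nu\le P$. Its time factor has unit norm in $L^2[0,T]$, so $\|\mathfrak m_\nu-B_\nu\|\le\rho$. For $Y=\sum_{\nu\in\Lambda}\beta_\nu B_\nu$, the Cauchy–Schwarz inequality gives
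$$
\|X_\Lambda-Y\|\le\rho\sum_{\nu\in\Lambda}|\beta_\nu|\le\rho\sqrt N\,\|X\|<\varepsilon .
$$
The last inequality is strict, so Lemma A.3 provides $\widehat X$ satisfying (6) and $\|X_\Lambda-\widehat X\|<\varepsilon$. The triangle inequality gives (5). ∎

This completes the proof of Theorem 4.1.

## Appendix B. Complements to Section 4

### B.1. Proof of Proposition 4.3

**(a)** The process $W^1$ is centred, so it is orthogonal to constants. For $I=[a,b)$ and $H\in L^2(\mathcal F_a)$, the martingale property gives
$$
\langle W^1,\psi_IH\rangle=\mathbb E[W^1_aH]\int_a^b\psi_I(t)\,dt=0 .
$$

**(b)** By (a), $W^1$ satisfies every decay and smoothness condition on its chaoslet coefficients. By (4), the paths of a scalar model lie in a fixed subspace of $L^2[0,T]$ of dimension at most $M$. The covariance operator of $W^1$ has eigenvalues $T^2\pi^{-2}(j-\frac12)^{-2}$, $j\ge1$. By optimality of the Karhunen–Loève truncation, the mean squared distance to such a subspace is at least the sum of these eigenvalues over $j>M$. Thus
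$$
\|W^1-\widehat X\|^2\ge\frac{T^2}{\pi^2(M+1)} .
$$
With $S=\frac52$, $s=4$, $P=N$ and $\varepsilon=N^{-2}$, the bounds (5) and (6) would give error $O(N^{-2})$ with $M=O(N^2)$. This contradicts the lower bound for large $N$.

**(c)** For a dyadic time $a<T$, split $[0,a)$ into its finitely many maximal dyadic intervals. Their normalized indicators, together with the Haar functions supported in them, form an orthonormal basis $E_a$ of $L^2[0,a]$. By the Wiener chaos decomposition [9, Section 1.1], the normalized Hermite products in the vectors $\int e\,dW$, $e\in E_a$, form an orthonormal basis $\mathcal B_a$ of $L^2(\mathcal F_a)$.

Let $I=[a,b)$ be dyadic with midpoint $c$. The maximal intervals of $[0,c)$ are those of $[0,a)$ together with $[a,c)$, so $\mathcal B_a\subset\mathcal B_c$. Consider the constant $T^{-1/2}$ and, for every $I$, the processes
$$
\psi_IH\quad(H\in\mathcal B_a),\qquad\qquad(b-c)^{-1/2}\mathbf 1_{(c,b]}H\quad(H\in\mathcal B_c\setminus\mathcal B_a). \tag{8}
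$$
This family contains all chaoslets.

Let $\mathcal V_p$ be the space of square-integrable predictable step processes on the dyadic grid of mesh $T2^{-p}$. On a dyadic interval $I$ of that length, an element of $\mathcal V_{p+1}$ equals $\mathbf 1_{(a,c]}\xi+\mathbf 1_{(c,b]}\eta$, with $\xi\in L^2(\mathcal F_a)$ and $\eta\in L^2(\mathcal F_c)$. With $\eta_0=\mathbb E[\eta\mid\mathcal F_a]$, it decomposes orthogonally as
$$
\mathbf 1_{(a,b]}\frac{\xi+\eta_0}2+\sqrt{b-a}\;\psi_I\,\frac{\eta_0-\xi}2+\mathbf 1_{(c,b]}(\eta-\eta_0).
$$
So the processes (8) at level $p$ form an orthonormal basis of $\mathcal V_{p+1}\ominus\mathcal V_p$. Since $\mathcal V_0$ consists of the constants and $\bigcup_p\mathcal V_p$ is dense, the whole family is an orthonormal basis.

Every member has a time factor of unit norm and a Hermite factor in independent standard Gaussian vectors. Replacing the Hermite factor by its head produces a block with $J$ at most the degree. Together with orthonormality, these are the only properties of chaoslets used in Appendix A. ∎

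### B.2. Comparison of the bounds for Hermite heads

Constant heads suffice if $P=0$ or $\rho\ge1$, so let $P\ge1$ and $\rho<1$. Apply [6, Proposition B.4] to a product of $P$ factors of degree one on distinct intervals. It has $Q=PD\ge P$ inputs.

The width bound stated there is $C(Q+P+1)$. The depth and size bounds are at least constant multiples of $\Gamma\log(P+1)$ and $P\Gamma$, where
$$
\Gamma=1+P\log(1+B)+\log(1/\rho).
$$
The cutoff radius $B$ is required there to satisfy $(1+B^P)\,\mathbb P(\max_i|Z_i|>B)^{1/2}\le\rho/3$. This forces $\mathbb P(|Z_1|>B)\le\frac19$, and hence $B>\frac32$. It follows that
$$
e^{-2B^2}\le\sqrt{2/\pi}\;e^{-(B+1)^2/2}\le\mathbb P(|Z_1|>B)\le(3/2)^{-2P},
$$
so $B\ge\sqrt P/2$. Therefore $L\le C\Gamma$, which proves the last assertion of Remark 4.2.
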